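# Efficient elasticity estimation for CEV diffusions at every noise level, with a sharp threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when, and how accurately, the elasticity $\vartheta\in(0,1)$ of a CEV diffusion can be estimated from one discretely observed path. The drift and the noise level are unknown. The noise may vanish, stay fixed or diverge, and the path may be absorbed at $0$. We exhibit an explicit rate $r_n$ such that consistent estimation is possible if and only if $r_n\to\infty$. Throughout this range, one two-step estimator without tuning parameters has rate $r_n$ and attains the local asymptotic minimax bound. Its studentized error is asymptotically standard normal exactly when the path survives the first sampling interval with probability tending to one, even if no consistent estimator exists. The lower bounds follow from local asymptotic mixed normality of the exact likelihood, which we prove through the absorption time.

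**Keywords:** CEV model · elasticity · absorbing boundary · local asymptotic mixed normality · weak identification

## 1 Introduction

### 1.1 CEV diffusions with absorption

Let $W$ be a standard Brownian motion on a filtered probability space.

**Definition 1.1 (CEV model).** For $\mu\in\mathbb R$, $\sigma>0$ and $\vartheta\in(0,1)$, the constant elasticity of variance process of Cox [4] is the solution of
$$dX_t=\mu X_t\,dt+\sigma X_t^{\vartheta}\,dW_t,\qquad X_0=x_0>0,$$
stopped at its first hitting time $\zeta$ of $0$. We write
$$\kappa:=1-\vartheta,\qquad \omega:=\sigma x_0^{-\kappa},$$
so that $\omega$ is the initial volatility of returns.

The coefficients are locally Lipschitz on $(0,\infty)$ and grow at most linearly, so the stopped solution is strong and unique. We observe it at $t_i=i\Delta$, $0\le i\le n$, and put $T=n\Delta$. The small-noise model is the case $\sigma=\varepsilon\nu$ with $\varepsilon\to0$.

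When $\sigma$ is unknown, the elasticity is visible only through the change of volatility with the level of $X$. Information is therefore lost both when the path hardly moves and when it is absorbed early. We quantify both effects.

### 1.2 Literature review

#### 1.2.1 Elasticity Inference for the CEV Model

Estimation of $\vartheta$ from the relation between variance and level goes back to Beckers [1]. Our starting point is Theorem 3.1 of Ning and Shimizu [18]. They take $\vartheta\in(1/2,1)$ and $T$ fixed, and treat $\mu<0$, $\nu$ and $\varepsilon$ as known. Under $\varepsilon\to0$, $n\varepsilon^3\to\infty$ and conditions on a local window, they prove a central limit theorem at rate $\varepsilon^{-1}$. Their preliminary estimator has error $o_{\mathbb P}(\varepsilon)$. They do not address the optimal rate.

For the CKLS model, the same authors study elasticity estimation in [17], and efficient drift estimation with known elasticity in [19].

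#### 1.2.2 Parametric Inference for the Diffusion Coefficient

For small noise and fixed $T$, diffusion parameters are estimated at rate $\sqrt n$ in [22, 8, 16], under conditions linking $\varepsilon$ and $n$. Guy, Larédo and Vergu [11] removed the link. These theories require the parameter to be identified along the deterministic limit path, and the diffusion coefficient to be nondegenerate near that path. After localization they are suited to the CEV model with $\mu\ne0$ and $T$ fixed and $\varepsilon\to0$. We do not claim the rate $\sqrt n$ in that case as new.

For fixed noise, Genon-Catalot and Jacod [7] obtained mixed normal limits, and Jakobsen and Sørensen [14] obtained normal limits after a data-dependent normalization. Dohnal [6] and Gobet [9] proved local asymptotic mixed normality (LAMN) for nondegenerate diffusions. These results do not treat paths absorbed at a zero of the diffusion coefficient. Bibbona and Ditlevsen [2] consider killed diffusions, with asymptotics in the number of trajectories.

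### 1.3 Contributions and paper organization

We replace the theorem of [18] by a necessary and sufficient condition for consistency and an optimal limit law. The result covers all $\vartheta\in(0,1)$, requires no knowledge of $\mu$ or $\sigma$, and allows any horizon when $\mu\le0$. For example, when $T,\mu,\nu,x_0$ are fixed and $\nu$ is unknown, the optimal rate is
$$r_n\asymp \sqrt n\,\frac{|\mu|+\varepsilon}{1+\varepsilon^2},\qquad 0<\varepsilon<\infty. \tag{1.1}$$

To our knowledge, three parts also go beyond the general theories above:

- the exact threshold for consistency;
- LAMN and efficiency for absorbed paths and for paths with a constant deterministic limit;
- a confidence interval valid uniformly over these regimes, including those where the path moves too little for consistent estimation.

The estimator has classical ingredients: Harris's ratio estimator [12] and a Gaussian contrast for multiplicative heteroscedasticity [13, 7]. We also use the usual time change to a Bessel process [5], the convexity argument of [21], and the Bayesian argument of Hájek and Le Cam for minimax bounds (see [15] for the mixed normal case).

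Section 2 gives the assumptions and the estimator, and Section 3 the main theorem and its proof. Section 4 lists explicit limits. Appendix A controls the path near absorption. Appendix B treats the score, the estimator and the exact likelihood.

## 2 Assumptions and Estimator Construction

### 2.1 Assumptions

Limits are taken as $n\to\infty$. Each of $\vartheta,\mu,\omega,x_0,\Delta$ may depend on $n$, and we usually omit this index.

**(A1) Parameter space.** *There are a fixed compact interval $\Theta\subset(0,1)$ and a fixed $M\ge1$ such that $\vartheta\in\Theta$ and $-M/\Delta\le\mu\le M/T$.*

**(A2) No immediate absorption.** *$\omega^2\Delta\to0$.*

Under (A1), condition (A2) is equivalent to $\mathbb P(X_\Delta>0)\to1$; see (3.3). Define the effective horizon, the effective sample size and the rate by
$$T_*:=T\wedge T_0,\qquad N:=T_*/\Delta,\qquad r_n:=c\sqrt N,$$
where
$$T_0:=\frac1{|\mu|}\log\Big(1+\frac{|\mu|}{\omega^2}\Big),\qquad c^2:=\mu^2T_*^2+\omega^2T_*,$$
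and $T_0:=\omega^{-2}$ if $\mu=0$. The quantity $c$ measures how far $\log X$ moves. Note that $\omega^2T_*\le1$. We put $m:=\mu\Delta$ and $\rho:=e^m$, so that $|m|\le M$ and $|m|N\le c$.

### 2.2 Preliminary drift estimation

Let $K:=\#\{1\le i\le n:X_{t_{i-1}}>0\}$. Unless stated otherwise, sums and maxima run over $1\le i\le K$. Set
$$Y_i:=\frac{X_{t_i}}{X_{t_{i-1}}},\qquad L_i:=\log X_{t_{i-1}},\qquad \widehat\rho_n:=\frac{\sum X_{t_i}}{\sum X_{t_{i-1}}}.$$

### 2.3 Feasible estimators

Let $(\widehat\alpha_n,\widehat\vartheta_n)$ minimize over $\mathbb R^2$ the convex contrast
$$\Psi_n(\alpha,\theta):=\sum\Big[\alpha+(\theta-1)L_i+\tfrac12(Y_i-\widehat\rho_n)^2e^{-2\alpha-2(\theta-1)L_i}\Big].$$
If there is no unique minimizer, use $(0,1/2)$. Put $\bar L:=K^{-1}\sum L_i$. Eliminating $\alpha$ gives the estimator in the following form, which we pair with the normalizer $J_n$:
$$\widehat\vartheta_n=\operatorname*{arg\,min}_{\theta\in\mathbb R}\sum(Y_i-\widehat\rho_n)^2e^{2(1-\theta)(L_i-\bar L)},\qquad J_n:=2\sum(L_i-\bar L)^2.$$

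If $\mu$ and $\sigma$ are known, as in [18], we also define
$$\widehat\vartheta_n^\circ:=\widehat\vartheta_n+\big(\widehat\alpha_n-\alpha_*(\widehat\vartheta_n)\big)\frac{\sum L_i}{\sum L_i^2},\qquad J_n^\circ:=2\sum L_i^2,\qquad r_n^\circ:=\sqrt{N(c^2+\log^2x_0)}.$$
Here $0/0:=0$ and
$$\alpha_*(\theta):=\log(\sigma\rho)+\frac12\log\int_0^\Delta e^{-2(1-\theta)\mu t}dt,\qquad\text{so that }|\alpha_*'|\le|m|.$$

### 2.4 Time change and oracle score

Let $V$ solve $dV=V^\vartheta dB$, $V(0)=1$, for a Brownian motion $B$, and let $S$ be its absorption time. Removing the drift and changing time, we may realize $X$ as
$$X_t=x_0e^{\mu t}V(A(t)),\qquad A(t):=\omega^2\int_0^te^{-2\kappa\mu s}ds.$$
Write $A_i:=A(t_i)$ and $v_i:=X_{t_{i-1}}/x_0$. On $\{v_i>0\}$ define $s_i$, $y_i$ and $\eta_i$ by
$$s_i^2:=A_1v_i^{-2\kappa}=\frac{A_i-A_{i-1}}{V(A_{i-1})^{2\kappa}},\qquad y_i:=\frac{Y_i}{\rho}=1+s_i\eta_i,\tag{2.1}$$
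and put $s_i:=0$ otherwise. Then $\log(\rho s_i)=\alpha_*(\vartheta)+(\vartheta-1)L_i$ for $i\le K$.

The variables $Z_i:=(B(A_i)-B(A_{i-1}))/\sqrt{A_i-A_{i-1}}$ are independent and standard normal. We write $\mathbb E_{i}$ for conditional expectation given $B$ up to time $A_i$. Predictability refers to this filtration, and the events $\{i\le K\}$ are predictable.

Put $g_i:=(1,\,c^{-1}\log v_i)^\top$ for $i\le K$, and $g_i:=0$ for $i>K$. The oracle score and information are
$$\Xi_n:=N^{-1/2}\sum g_i(\eta_i^2-1),\qquad \Gamma_n:=2N^{-1}\sum g_ig_i^\top .$$
Direct computation gives $J_n=r_n^2/(\Gamma_n^{-1})_{22}$ whenever $\Gamma_n$ is invertible.

## 3 Main Asymptotic Result

For $h\in\mathbb R^2$, let $\mathbb P_h$ be the law of the sample when $(\vartheta,\omega)$ is replaced by
$$\vartheta_h:=\vartheta+h_2/r_n,\qquad \omega_h:=\omega e^{h_1/\sqrt N},$$
with $\mu,x_0,\Delta$ unchanged. A *loss* is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Let $Z\sim\mathcal N(0,1)$.

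**Theorem 3.1 (Limit law, consistency threshold and efficiency).** *Assume (A1).*

*(i) The convergence*
$$\sqrt{J_n}\,(\widehat\vartheta_n-\vartheta)\xrightarrow{d}\mathcal N(0,1)\tag{3.1}$$
*holds if and only if (A2) holds. In that case $\log(J_n/r_n^2)=O_{\mathbb P}(1)$.*

*(ii) If $r_n\to\infty$, then (A2) holds and $\widehat\vartheta_n-\vartheta=O_{\mathbb P}(r_n^{-1})$. If $\liminf r_n<\infty$, then no estimator is consistent under two distinct fixed elasticities in $\Theta$ sharing the sequences $\mu,\omega,x_0,\Delta$, even if it uses these sequences.*

*(iii) If $r_n\to\infty$, then for every loss $\ell$ and every sequence of estimators $\widetilde\vartheta_n$, which may use $\mu$,*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|h|\le R}\mathbb E^{\mathbb P_h}\,\ell\big(\sqrt{J_n}(\widetilde\vartheta_n-\vartheta_h)\big)\ \ge\ \mathbb E\,\ell(Z).\tag{3.2}$$
*For $\widetilde\vartheta_n=\widehat\vartheta_n$, the supremum converges to $\mathbb E\,\ell(Z)$ for every $R$.*

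*(iv) Under (A2), $\sqrt{J_n^\circ}(\widehat\vartheta_n^\circ-\vartheta)\xrightarrow{d}\mathcal N(0,1)$ and $\log(J_n^\circ/(r_n^\circ)^2)=O_{\mathbb P}(1)$. If also $r_n^\circ\to\infty$, the conclusions of (iii) hold with $\widehat\vartheta_n^\circ$, $J_n^\circ$ and the alternatives $\vartheta+k/r_n^\circ$, $|k|\le R$, with $\mu$ and $\sigma$ unchanged.*

### 3.1 Proof of the main theorem

**Remark 3.2 (Structure of the proof).** The contrast and the exact log-likelihood have the same quadratic approximation. Under (A1) and (A2), Appendix B proves three facts.

- **(F1)** Every subsequence has a further subsequence along which $(\Xi_n,\Gamma_n)\xrightarrow{d}(\Gamma^{1/2}\mathbf Z,\Gamma)$. Here $\Gamma$ is a.s. positive definite, and $\mathbf Z\sim\mathcal N(0,I_2)$ is independent of $\Gamma$ (Theorem B.2).
- **(F2)** In local coordinates with $\widehat h_2=r_n(\widehat\vartheta_n-\vartheta)$, the minimizer of $\Psi_n$ is $\widehat h=\Gamma_n^{-1}\Xi_n+o_{\mathbb P}(1)$ (Theorem B.3).
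- **(F3)** If $h=h_n$ is bounded and $\vartheta_h$ stays in a compact subset of $(0,1)$, then $\log(d\mathbb P_h/d\mathbb P_0)=h^\top\Xi_n-\frac12h^\top\Gamma_nh+o_{\mathbb P}(1)$ (Theorem B.4).

None of them requires $r_n\to\infty$.

*Proof of Theorem 3.1.*

**Step 1 (Limit law):** Under (A2), facts (F1) and (F2) give $\log(J_n/r_n^2)=O_{\mathbb P}(1)$ and
$$\sqrt{J_n}(\widehat\vartheta_n-\vartheta)=\frac{(\Gamma_n^{-1}\Xi_n)_2}{\sqrt{(\Gamma_n^{-1})_{22}}}+o_{\mathbb P}(1).$$
Along each subsequence in (F1), the limit is standard normal conditionally on $\Gamma$. This proves (3.1).

Conversely,
$$\mathbb P(X_\Delta=0)=\mathbb P(S\le A_1),\qquad e^{-2M}\le A_1/(\omega^2\Delta)\le e^{2M}.\tag{3.3}$$
The law of $S$ is given in (A.1). If (A2) fails, this probability is thus bounded away from $0$ along a subsequence, uniformly over $\Theta$. On $\{X_\Delta=0\}$ we have $J_n=0$. The statistic then keeps an atom at $0$, and (3.1) fails.

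**Step 2 (Threshold):** We have $r_n^2\le N(M^2N^2+1)$ and $N\le(\omega^2\Delta)^{-1}$. Hence $r_n\to\infty$ implies (A2), and (i) gives the rate.

Now let $r_n$ be bounded along a subsequence, and fix $\vartheta\neq\vartheta'$. Suppose first that (A2) fails along this subsequence. By (3.3), along a further subsequence both laws give mass bounded away from $0$ to the single sample $(x_0,0,\dots,0)$. This excludes consistency under both.

If (A2) holds along the subsequence, apply (F3) with $h=(0,r_n(\vartheta'-\vartheta))$. The log-likelihood ratio is $O_{\mathbb P}(1)$. Thus events whose probability tends to $1$ under $\vartheta$ have probability bounded away from $0$ under $\vartheta'$. Applied to $\{|\widetilde\vartheta_n-\vartheta|<|\vartheta'-\vartheta|/2\}$, this again excludes consistency under both.

**Step 3 (Minimax bound):** Let $\mathcal R_{n,R}$ be the supremum in (3.2), and $\mathcal R$ the whole left side. Since $\mathcal R_{n,R}$ increases with $R$, a diagonal choice gives a subsequence along which $\limsup_n\mathcal R_{n,R}\le\mathcal R$ for all $R$. We may assume that the convergence in (F1) holds along it.

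Let $\pi=\mathcal N(0,pI_2)$ with $p>0$, and put
$$E_n(h):=\exp\big(h^\top\Xi_n-\tfrac12h^\top\Gamma_nh\big),\qquad \chi_n:=\chi(\Xi_n,\Gamma_n).$$
Here $0\le\chi\le1$ is continuous, with compact support in the product of $\mathbb R^2$ and the positive definite matrices. Then $\sup_h\chi_nE_n(h)\le C_\chi$. By (F3) and bounded convergence, $\mathbb E[\chi_n(E_n(h)-d\mathbb P_h/d\mathbb P_0)_+]\to0$ for each $h$. Consequently,
$$\mathcal R_{n,R}\ge\mathbb E\Big[\chi_n\int\ell\Big(\frac{r_n(\widetilde\vartheta_n-\vartheta)-h_2}{\sqrt{(\Gamma_n^{-1})_{22}}}\Big)E_n(h)\,\pi(dh)\Big]-C_\chi\|\ell\|_\infty\pi(|h|>R)-o(1).$$

The measure $E_n\,d\pi$ is a multiple of a Gaussian law with covariance $(\Gamma_n+I_2/p)^{-1}$. Call its total mass $\mathfrak m(\Xi_n,\Gamma_n)$. The expected loss of a Gaussian variable with given variance is smallest when it is centered. So the inner integral is at least $\mathfrak m(\Xi_n,\Gamma_n)\,\ell_p(\Gamma_n)$, where, for a nonrandom matrix $G$,
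$$\ell_p(G):=\mathbb E\,\ell\Big(Z\sqrt{((G+I_2/p)^{-1})_{22}/(G^{-1})_{22}}\Big).$$
Let $n\to\infty$, then $R\to\infty$, then $\chi\uparrow1$. Since $\mathbb E[\mathfrak m(\Gamma^{1/2}\mathbf Z,\Gamma)\mid\Gamma]=1$, we obtain $\mathcal R\ge\mathbb E\,\ell_p(\Gamma)$. Letting $p\to\infty$ proves (3.2).

For any bounded sequence $h_n$, the perturbed parameters eventually satisfy (A1) with a slightly larger $\Theta$, and they satisfy (A2). Hence (i) applies under $\mathbb P_{h_n}$, which proves that $\widehat\vartheta_n$ attains the bound.

**Step 4 (Known drift and scale):** Let $w$ be the unit vector $\sqrt N(\log x_0,c)^\top/r_n^\circ$. Then $L_i=r_n^\circ N^{-1/2}w^\top g_i$ and $J_n^\circ=(r_n^\circ)^2w^\top\Gamma_nw$. Also
$$\sqrt N\,|\alpha_*(\widehat\vartheta_n)-\alpha_*(\vartheta)|\le|m||\widehat h_2|/c\le|\widehat h_2|/N.$$
Inserting the coordinates (B.2) and (F2) into the definition of $\widehat\vartheta_n^\circ$ gives
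$$r_n^\circ(\widehat\vartheta_n^\circ-\vartheta)=\frac{w^\top\Gamma_n(\widehat h+o_{\mathbb P}(1))}{w^\top\Gamma_nw}=\frac{w^\top\Xi_n}{w^\top\Gamma_nw}+o_{\mathbb P}(1).$$
The first two claims of (iv) follow from (F1), along subsequences on which $w$ converges.

The alternative $\vartheta+k/r_n^\circ$ with $\sigma$ unchanged is exactly $\mathbb P_{kw}$. Step 3 therefore applies in dimension one, with $(w^\top\Xi_n,w^\top\Gamma_nw)$ in place of $(\Xi_n,\Gamma_n)$. ∎

**Remark 3.3 (Uniform coverage).** The parameter sequences in (i) are arbitrary. Hence, for any $\delta_n\to0$, the coverage of $\widehat\vartheta_n\pm z_{0.975}J_n^{-1/2}$ tends to $0.95$ uniformly over all parameters satisfying (A1) and $\omega^2\Delta\le\delta_n$. No lower bound on $|\mu|$ or $\omega$ is needed. This is why the contrast is minimized over $\mathbb R$ rather than over $\Theta$.

## 4 Explicit Limits

Write $\mathcal D_\tau(f):=2\int_0^\tau\big(f(t)-\tau^{-1}\int_0^\tau f\big)^2dt$. Below, $Z$ is independent of all processes.

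**Corollary 4.1.** *Fix $\vartheta,\mu,\nu,x_0$ and let $\sigma=\varepsilon\nu$. In (a)–(d), $T$ is fixed. In (e), $\Delta$ is fixed and $T\ge\log(1/\varepsilon)/(\kappa|\mu|)$. Then $\widehat\vartheta_n-\vartheta$, multiplied by the stated normalization, has the stated limit in law.*

| Regime | Normalization | Limit |
|---|---|---|
| (a) $\varepsilon\to0$, $\mu\ne0$ | $\sqrt n$ | $\mathcal N(0,6/(\mu T)^2)$ |
| (b) $\varepsilon\to0$, $\mu=0$ | $\omega\sqrt{nT}$ | $Z/\sqrt{\mathcal D_1(W)}$ |
| (c) $\varepsilon$ fixed | $\sqrt{n/T}$ | $Z/\sqrt{\mathcal D_{T\wedge\zeta}(\log X)}$ |
| (d) $\varepsilon\to\infty$, $\varepsilon=o(\sqrt n)$ | $\omega^{-1}\sqrt{n/T}$ | $Z/\sqrt{\mathcal D_S(\log V)}$ |
| (e) $\varepsilon\to0$, $\mu<0$ | $\log^{3/2}(1/\varepsilon)$ | $\mathcal N(0,6\kappa^3\lvert\mu\rvert\Delta)$ |

*Proof.* By Theorems B.2 and B.3, the subsequential limits of $r_n(\widehat\vartheta_n-\vartheta)$ are $Z/\sqrt{\mathcal D_\tau(u)}$, with $(u,\tau)$ as in the proof of Theorem B.2. Rows (c) and (d) are Case 1 of that proof, and rows (a) and (b) are Case 2. Row (e) is Case 3, where $r_n^2\mathcal D_\tau(u)\sim m^2(N\tau)^3/6$ and $N\tau\sim\log(1/\varepsilon)/(\kappa|m|)$. ∎

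The setting of [18] is contained in (a). Under their condition $n\varepsilon^3\to\infty$, the error of $\widehat\vartheta_n$ is $o_{\mathbb P}(\varepsilon^{3/2})$, whereas their estimator has error of exact order $\varepsilon$.

For fixed $T$ we have $T_*\asymp(1+\varepsilon^2)^{-1}$, which gives (1.1). With $\nu$ unknown and $\mu\neq0$, consistent estimation is therefore possible exactly when $\varepsilon=o(\sqrt n)$. For $\mu=0$ it is possible exactly when $n^{-1/2}\ll\varepsilon\ll n^{1/2}$.

## Appendix A. The Standard CEV Process and the Approach to Absorption

Both appendices assume (A1). Constants $C$ depend only on $\Theta$, $M$ and fixed auxiliary quantities such as $p$ and $R$.

### A.1 Transition law and moments

Put $a:=1/(2\kappa)$. By Itô's formula, $V^\kappa/\kappa$ is a Bessel process of index $-a$ up to time $S$. We use two classical facts about such a process started at $x$ and killed at $0$ [3, 10]. Its transition density at $z>0$ is
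$$\frac zt\Big(\frac xz\Big)^ae^{-(x^2+z^2)/(2t)}I_a(xz/t),$$
and its lifetime has the law of $x^2/(2G_a)$, where $G_a\sim\mathrm{Gamma}(a,1)$. Thus
$$S\overset d=1/(2\kappa^2G_a),\tag{A.1}$$
and $\log S$ is tight uniformly over $\Theta$.

Let $\phi$ be the standard normal density and $H_a(z):=\sqrt{2\pi z}\,e^{-z}I_a(z)$. By a change of variables, $V(s^2)$ has on $(0,\infty)$ the density
$$q(y;s,\kappa)=\frac1s\,\phi\Big(\frac{y^\kappa-1}{\kappa s}\Big)\,y^{3(\kappa-1)/2}\,H_a\Big(\frac{y^\kappa}{\kappa^2s^2}\Big).\tag{A.2}$$
Its atom at $0$ is $q_0(s,\kappa):=\mathbb P(S\le s^2)$, which is positive and continuous in $(s,\kappa)$.

**Lemma A.1 (Bessel factor).** *We have $H_a(z)\le Cz^{a+1/2}$ for $z>0$. For every $z_0>0$,*
$$|\partial_a\log H_a(z)|+|z\,\partial_z\log H_a(z)|\le C/z,\qquad z\ge z_0.$$

*Proof.* Let $p:=a-\frac12$, which lies in a compact subset of $(0,\infty)$, and let $f_p(t):=t^pe^{-t}/\Gamma(p+1)$. Poisson's integral [20, (10.32.2)] reads
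$$I_a(z)=\frac{(z/2)^a}{\sqrt\pi\,\Gamma(p+1)}\int_{-1}^1(1-x^2)^pe^{zx}dx.$$
Substituting $x=1-t/z$ gives
$$H_a(z)=\int_0^\infty f_p(t)\Big(1-\frac t{2z}\Big)_+^p\,dt,$$
and the first bound follows.

For $x\ge0$ we have $|1-(1-x)_+^p|+|\partial_p(1-x)_+^p|\le Cx$. Since $f_p$ integrates to one, this yields $|1-H_a|+|\partial_aH_a|\le C/z$. Next,
$$z\,\partial_zH_a(z)=p\int_0^{2z}f_p(t)\frac t{2z}\Big(1-\frac t{2z}\Big)^{p-1}dt.$$
The part $t\le z$ is at most $C/z$. The rest is at most $Cz\sup_{t\ge z}f_p(t)\le C/z$. Finally, $H_a$ is positive, jointly continuous and tends to $1$ uniformly in $a$, so it is bounded below on $[z_0,\infty)$. ∎

**Lemma A.2 (Moments and small values).** *Let $p\ge2$ and $R<\infty$.*

*(a) For $t\le R$ we have $\mathbb EV(t)=1$, $|\mathbb E(V(t)-1)^2-t|\le Ct^2$, and*
$$\Big\|\sup_{s\le t}|V(s)-1|\Big\|_p\le C\sqrt t,\qquad \Big\|\sup_{s\le t}|V(s)-1-B(s)|\Big\|_p\le Ct.$$

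*(b) For all $t\ge0$ and $y>0$, $\mathbb P(0<V(t)\le y)\le Cy^{2\kappa}$.*

*(c) For all $t\ge0$, $\mathbb E[|\log V(t)|^p;\,V(t)>0]\le C(t\wedge1)^{p/2}$.*

*Proof.* (a) Linear growth bounds all moments of $V$ on $[0,R]$. So $V$ is a martingale, and the Burkholder–Davis–Gundy inequality gives the first displayed bound. The second follows in the same way from $V-1-B=\int(V^\vartheta-1)dB$ and $|y^\vartheta-1|\le|y-1|$. For the variance, combine $\mathbb E(V(t)-1)^2=\int_0^t\mathbb EV(s)^{2\vartheta}ds$ with $|y^{2\vartheta}-1-2\vartheta(y-1)|\le C(y-1)^2$, valid for $y\ge0$.

(b) The claim is trivial if $t=0$ or $y^\kappa>1/2$. For $y^\kappa\le1/2$, (A.2) and Lemma A.1 give
$$q(y;s,\kappa)\le Cs^{-2-2a}e^{-1/(8\kappa^2s^2)}y^{2\kappa-1}\le Cy^{2\kappa-1}$$
uniformly in $s>0$. Integrate in $y$.

(c) Part (b) and $\mathbb EV(t)\le1$ give exponential tails for $\log V(t)$ on $\{V(t)>0\}$, uniformly in $t$. This settles $t\geq1$. For $t\le1$, use $|\log V|\le2|V-1|$ on $\{V\ge1/2\}$. On the complement, use the Cauchy–Schwarz inequality and $\mathbb P(V(t)<1/2)\le Ct^p$. ∎

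By the Markov property and scaling, the conditional law of $(y_i,s_iZ_i)$ given the past is that of $(V(s^2),B(s^2))$ at $s=s_i$. Hence, on $\{0<s_i\le R\}$,
$$\mathbb E_{i-1}\eta_i=0,\qquad|\mathbb E_{i-1}\eta_i^2-1|\le Cs_i^2,\qquad\mathbb E_{i-1}|\eta_i-Z_i|^p\le Cs_i^p.\tag{A.3}$$
In particular, $|\mathbb E_{i-1}\eta_i^3|\le Cs_i$ and $\mathbb E_{i-1}|\eta_i|^p\le C$ there.

### A.2 Sample size and relative noise up to absorption

From now on we also assume (A2). Put $\bar c:=c\wedge1$. We write $\widetilde O(e_n)$ for a quantity that is $O_{\mathbb P}(e_nN^\gamma)$ for every $\gamma>0$. For quantities indexed by $i$, the bound refers to the maximum of their absolute values.

The relative noise $s_i$ is not small just before absorption. The next lemma shows that the sum of its squares is nevertheless of at most logarithmic size.

**Lemma A.3 (Bounds through absorption).**

*(a) $N\to\infty$, $K=O_{\mathbb P}(N)$ and $A_{K+1}=O_{\mathbb P}(\bar c^2)$.*

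*(b) $\max_{i\le K+1}s_i=O_{\mathbb P}(\bar c)$, $\ \sum s_i^2=\widetilde O(\bar c^2)$, and $s_K^{-1}\mathbf 1\{y_K=0\}=O_{\mathbb P}(1)$.*

*(c) $\mathbb E|g_i|^p\le C$ for $i\le RN$, and $|g_i|+|\eta_i|=\widetilde O(1)$.*

*Proof.* **Step 1 (Lifetime):** We have
$$T_0/\Delta=\int_0^{1/(\omega^2\Delta)}(1+|m|x)^{-1}dx\to\infty,$$
so $N\to\infty$. If $T_*=T$, then $K\le N$. Suppose instead that $T_*=T_0$, and note that $A_{K-1}<S$ always holds.

For $\mu\le0$, the function $A$ is convex, with $A(0)=0$ and $A(T_0/(2\kappa))=1/(2\kappa)$. Hence $t_{K-1}\le T_0\max\{1/(2\kappa),S\}$.

For $\mu>0$, we have $A(t)\ge e^{-2M}\omega^2t$ on $[0,T]$, and $\omega^2T_0=\mu T_0/(e^{\mu T_0}-1)\ge e^{-M}$. Hence $t_{K-1}\le e^{3M}ST_0$. In all cases $K=O_{\mathbb P}(N)$.

The recursion $A_{i+1}=A_1+\rho^{-2\kappa}A_i$ gives $A_{K+1}=O_{\mathbb P}(1)$. Moreover, $|\mu|T_*\le c$ and $\omega^2T_*\le c^2$ imply
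$$A_i\le Re^{2R}c^2\qquad\text{if }c\le1\text{ and }i\le RN.\tag{A.4}$$
Together these prove (a).

**Step 2 (Counting steps with large noise):** Let $k_R$ be the largest $k\le n+1$ with $A_k\le R\bar c^2$. By (a), $\limsup_n\mathbb P(K+1>k_R)\to0$ as $R\to\infty$. It thus suffices to consider $i\le k_R$. By (2.1) and Lemma A.2(b),
$$\sum_{i\le k_R}\mathbb P(s_i>x)\le\frac C{x^2}\sum_{i\le k_R}(A_i-A_{i-1})\le\frac{C\bar c^2}{x^2},\qquad x>0.\tag{A.5}$$
This gives the bound on the maximum.

By (A.5), each layer $\{x<s_i\le2x\}$ contributes at most $C\bar c^2$ to $\mathbb E\sum_{i\le k_R}s_i^2$. There are $O(\log N)$ dyadic layers between $\bar c/\sqrt N$ and any fixed multiple of $\bar c$. The terms with $s_i\le\bar c/\sqrt N$ contribute at most $K\bar c^2/N$. Thus $\sum s_i^2=O_{\mathbb P}(\bar c^2\log N)$.

If $y_i=0$, then $|\eta_i|=1/s_i$. By (A.3) and a dyadic summation of (A.5), for $x\le1$,
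$$\mathbb P(y_K=0,\ s_K\le x,\ K\le k_R)\le C\,\mathbb E\sum_{i\le k_R}s_i^4\mathbf 1\{s_i\le x\}\le Cx^2.$$
This completes (b).

**Step 3 (Regressors and innovations):** We have $\log v_i=\mu t_{i-1}+\log V(A_{i-1})$, and $|\mu|t_{i-1}\le Rc$ for $i\le RN$. Lemma A.2(c) and (A.4) give the moment bound in (c). Likewise $\mathbb E[|\eta_i|^p;\,0<s_i\le R]\le C$. A union bound over $i\le RN$ with $p$ arbitrarily large, together with (a) and (b), gives the last claim. ∎

By part (b), the bounds (A.3) hold for all $i\le K$ with a common random constant that is $O_{\mathbb P}(1)$. We combine them with Lenglart's inequality for martingale differences $\xi_i$:
$$\mathbb P\Big(\Big|\sum\xi_i\Big|>x\Big)\le\frac y{x^2}+\mathbb P\Big(\sum\mathbb E_{i-1}\xi_i^2>y\Big),\qquad x,y>0.$$
For general adapted $\xi_i$, it implies
$$\sum|\mathbb E_{i-1}\xi_i|+\Big(\sum\mathbb E_{i-1}\xi_i^2\Big)^{1/2}=O_{\mathbb P}(e_n)\quad\Longrightarrow\quad\sum\xi_i=O_{\mathbb P}(e_n).\tag{A.6}$$
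The same implication holds with $\widetilde O$ in place of $O_{\mathbb P}$.

## Appendix B. Supporting Results for the Estimator and the Exact Likelihood

### B.1 Replacement of the residuals

Put $\widehat\eta_i:=(Y_i-\widehat\rho_n)/(\rho s_i)$.

**Lemma B.1 (Plug-in and Gaussian approximation).** *If $w_i=\widetilde O(1)$ is predictable, then*
$$\sum w_i(\widehat\eta_i^2-\eta_i^2)=\widetilde O(1),\qquad\sum w_i(\eta_i^2-Z_i^2)=\widetilde O(1),\qquad\sum w_i(Z_i^2-1)=\widetilde O(\sqrt N).$$

*Proof.* The third bound follows from (A.6). So does the second, because by (A.3) the conditional mean and second moment of $\eta_i^2-Z_i^2$ are $O_{\mathbb P}(1)s_i^2$. For the first, (2.1) gives
$$\widehat\eta_i=\eta_i-Dv_i^\kappa,\qquad D:=\frac{\sum v_i^\vartheta\eta_i}{\sum v_i}.$$
Let $N_1:=N\wedge|m|^{-1}$.

**Step 1 (Upper bounds):** We claim that $\sum v_i^p=O_{\mathbb P}(N_1)$ for $p\in\{2\vartheta,2\kappa\}$. We have $v_i\le\rho^{i-1}\sup V$, and $\mathbb P(\sup V>x)\le1/x$ since $V$ is a nonnegative martingale. If $m<0$, then $\sum\rho^{p(i-1)}\le K\wedge(C/|m|)$. If $m\ge0$, this sum is at most $e^{2M}K$, and $N\le MN_1$. The claim follows from $K=O_{\mathbb P}(N)$.

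**Step 2 (Denominator):** Let $0<\gamma<1$. At least $\gamma N_1$ indices $i\le n$ satisfy $i-1\le\gamma N_1$. For these, $|m|(i-1)\le1$ and $A_{i-1}\le e^2\gamma$. By Lemma A.2(a), with probability at least $1-C\gamma$ they all satisfy $v_i\ge1/(2e)$. Hence $N_1/\sum v_i=O_{\mathbb P}(1)$.

**Step 3 (Conclusion):** By (A.6), $D=O_{\mathbb P}(N_1^{-1/2})$ and $\sum w_iv_i^\kappa\eta_i=\widetilde O(N_1^{1/2})$. Therefore
$$\sum w_i(\widehat\eta_i^2-\eta_i^2)=-2D\sum w_iv_i^\kappa\eta_i+D^2\sum w_iv_i^{2\kappa}=\widetilde O(1).\qquad∎$$

### B.2 Limits of the score and the information

**Theorem B.2 (Mixed normal limit).** *Fact (F1) holds. The limit has the form $\Gamma=2\int_0^\infty gg^\top dt$ with $g(t)=(1,u(t))^\top\mathbf 1\{t<\tau\}$, so that $1/(\Gamma^{-1})_{22}=\mathcal D_\tau(u)$.*

*Proof.* In this proof we display the index $n$, and unindexed parameters denote limits. Put $b_n:=\mu_nT_*$ and $\lambda_n:=\omega_n\sqrt{T_*}$, so that $c_n^2=b_n^2+\lambda_n^2$. Pass to a subsequence along which
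$$\vartheta_n\to\vartheta,\quad b_n\to b\in[-\infty,M],\quad\lambda_n\to\lambda\in[0,1],\quad T/T_*\to\bar\tau\in[1,\infty],\quad(b_n,\lambda_n)/c_n\to(\bar b,\bar\lambda).$$

Only laws matter, so we may take $B(s)=\lambda_n\beta(s/\lambda_n^2)$ for a single Brownian motion $\beta$. Then $U_n(t):=V(\lambda_n^2t)$ solves $dU_n=\lambda_nU_n^{\vartheta_n}d\beta$, and
$$X_{T_*t}=x_0e^{b_nt}U_n(\psi_n(t)),\qquad\psi_n(t):=\int_0^te^{-2\kappa_nb_ns}ds.$$
If $b$ is finite, let $\psi:=\lim\psi_n$. Define $g^n(t):=g_{\lceil Nt\rceil}$ for $t>0$.

**Step 1 (Pointwise limit):** We show that $g^n(t)\to g(t)$ in probability for almost every $t$.

*Case 1: $b>-\infty$ and $\lambda>0$.* Let $U$ solve $dU=\lambda U^\vartheta d\beta$, $U(0)=1$. Let $S_n'$ and $S'$ be the absorption times of $U_n$ and $U$. Before $S_n'$, the process $Q_n:=U_n^{\kappa_n}/\kappa_n$ satisfies
$$Q_n(t)=\frac1{\kappa_n}+\lambda_n\beta(t)-\int_0^t\frac{\lambda_n^2\vartheta_n}{2\kappa_nQ_n(s)}ds.$$
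The noise is additive and the drift is locally Lipschitz. Applied path by path, Grönwall's inequality shows that $U_n\to U$ uniformly on compact subsets of $[0,S')$. In particular, $\liminf S_n'\ge S'$ a.s.

By (A.1), also $S_n'\to S'$ in law. Thus the bounded variable $\arctan S_n'-\arctan S'$ has mean tending to $0$ and negative part tending to $0$. It follows that $S_n'\to S'$ in probability. Since $S'$ has no atoms, the claim holds for $t\ne\bar\tau$, with
$$u(t)=\frac{bt+\log U(\psi(t))}{\sqrt{b^2+\lambda^2}},\qquad\tau=\bar\tau\wedge\inf\{t:\psi(t)\ge S'\}.$$

*Case 2: $b>-\infty$ and $\lambda=0$.* If $T_*=T_0$, then $\lambda_n^2=|b_n|/(e^{|b_n|}-1)$, read as $1$ when $b_n=0$. This is bounded away from $0$, so $T_*=T$ eventually. By Lemma A.2(a), $\lambda_n^{-1}\log U_n\to\beta$ locally uniformly in probability. The claim holds with
$$u(t)=\bar bt+\bar\lambda\beta(\psi(t)),\qquad\tau=1.$$

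*Case 3: $b=-\infty$.* Here $c_n\sim|b_n|$ and $|\mu_n|/\omega_n^2\to\infty$. Solving $A(\zeta)=S$ gives
$$\zeta=\frac{\log(1+2\kappa_nS|\mu_n|/\omega_n^2)}{2\kappa_n|\mu_n|}=\frac{T_0}{2\kappa_n}(1+o_{\mathbb P}(1)).$$
Along a further subsequence, $K/N$ therefore converges in probability to the constant
$$\tau:=\lim\frac{T\wedge(T_0/(2\kappa_n))}{T_*}\in(0,\infty).$$
By Lemma A.2(c), $c_n^{-1}\log V(A_{i-1})$ tends to $0$ in probability on $\{i\le K\}$, where $i=\lceil Nt\rceil$. The claim holds with $u(t)=-t$.

**Step 2 (Information):** The fourth-moment bound of Lemma A.3(c) upgrades Step 1 to $\mathbb E\int_0^R|g^n-g|^2dt\to0$ for every $R$. Since $K=O_{\mathbb P}(N)$, we get $\tau<\infty$ a.s. and $g^n\to g$ in $L^2(0,\infty)$ in probability. Hence $\Gamma_n\to\Gamma$ in probability. In each case $\tau>0$, and $u$ is continuous and nonconstant on $(0,\tau)$. So $\Gamma$ is a.s. positive definite.

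**Step 3 (Deterministic weights):** Let $f$ be a compactly supported step function and $f_i:=N^{-1/2}f(i/N)$. In this step and the next, sums run over all $i\ge1$.

Let $G$ be a linear combination of finitely many values of $\beta$. Write $G=\sum\gamma_iZ_i+G'$, where the sum is over the finitely many $i$ with $f_i\ne0$, and $G'$ is independent of these $Z_i$. Gaussian integration gives
$$\mathbb Ee^{\mathrm i\sum f_i(Z_i^2-1)+\mathrm iG}=e^{-\operatorname{Var}G'/2}\prod_i\frac{e^{-\mathrm if_i}}{\sqrt{1-2\mathrm if_i}}\exp\Big(-\frac{\gamma_i^2}{2(1-2\mathrm if_i)}\Big)\longrightarrow e^{-\int f^2-\operatorname{Var}G/2}.$$
So these sums converge to $\sqrt2\int f\,d\beta'$, for a Brownian motion $\beta'$ independent of $\beta$. The convergence is joint in finitely many $f$. It is also joint with any $\beta$-measurable random vector, because the variables $e^{\mathrm iG}$ span a dense subspace of $L^1(\sigma(\beta))$.

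**Step 4 (Random weights):** By Lemma B.1, $\Xi_n=N^{-1/2}\sum g_i(Z_i^2-1)+o_{\mathbb P}(1)$.

For $k\in\mathbb N$ and $1\le j<k^2$, let $\Pi_kf$ equal, on $(j/k,(j+1)/k]$, the average of $f$ over the preceding interval of length $1/k$. Let it vanish elsewhere. Then $\Pi_k$ is a contraction of $L^2(0,\infty)$, and $\Pi_kf\to f$ in that space.

For fixed $k$, Steps 2 and 3 give, jointly with $\Gamma_n$,
$$N^{-1/2}\sum(\Pi_kg^n)(i/N)\,(Z_i^2-1)\xrightarrow{d}\sqrt2\int\Pi_kg\,d\beta'.$$
The weights $(\Pi_kg^n)(i/N)$ are predictable. Replacing them by $g_i$ therefore changes the sum by a martingale sum, whose conditional variances add up to $2\|g-\Pi_kg\|_{L^2}^2+o_{\mathbb P}(1)$. Lenglart's inequality allows us to let $k\to\infty$. Thus
$$(\Xi_n,\Gamma_n)\xrightarrow{d}\Big(\sqrt2\int g\,d\beta',\ \Gamma\Big).$$
Given $\beta$, the first component is $\mathcal N(0,\Gamma)$. ∎

### B.3 Expansion of the estimator

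Put $d_i(h):=N^{-1/2}h^\top g_i$. For $\xi=\eta$ or $\xi=\widehat\eta$, define the concave function
$$\Lambda_n(h;\xi):=-\sum\Big[d_i(h)+\tfrac12\xi_i^2\big(e^{-2d_i(h)}-1\big)\Big].$$

**Theorem B.3 (Quadratic approximation).** *For both choices of $\xi$, uniformly on bounded sets of $h$,*
$$\Lambda_n(h;\xi)=h^\top\Xi_n-\tfrac12h^\top\Gamma_nh+o_{\mathbb P}(1).\tag{B.1}$$
*Moreover, (F2) holds in the coordinates*
$$h_1=\sqrt N\big(\alpha-\alpha_*(\vartheta)+(\theta-\vartheta)\log x_0\big),\qquad h_2=r_n(\theta-\vartheta).\tag{B.2}$$

*Proof.* By Lemmas A.3 and B.1, $d_i=\widetilde O(N^{-1/2})$ uniformly on bounded sets, and $\sum\xi_i^2=O_{\mathbb P}(N)$. Taylor's formula gives
$$\Lambda_n(h;\xi)=\sum d_i(\xi_i^2-1)-\sum d_i^2\xi_i^2+\widetilde O(N^{-1/2}).$$
Lemma B.1, with the entries of $g_i$ and $g_ig_i^\top$ as weights, now yields (B.1).

In the coordinates (B.2), $\alpha-\alpha_*(\vartheta)+(\theta-\vartheta)L_i=d_i(h)$. Hence $\Psi_n$ equals $-\Lambda_n(h;\widehat\eta)$ plus a term free of $h$. Its Hessian at $h=0$ is $\Gamma_n+o_{\mathbb P}(1)$, and $\Gamma_n^{-1}=O_{\mathbb P}(1)$ by Theorem B.2. So, with probability tending to one, the vectors $g_i$ with $\widehat\eta_i\ne0$ span $\mathbb R^2$, and $\Psi_n$ is strictly convex.

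Fix $\gamma>0$. The quadratic in (B.1) is maximal at $\Gamma_n^{-1}\Xi_n=O_{\mathbb P}(1)$. On the circle of radius $\gamma$ about this point, it is smaller by at least $\gamma^2/(2\|\Gamma_n^{-1}\|)$. By (B.1) and concavity, the global maximizer of $\Lambda_n(\cdot\,;\widehat\eta)$ lies inside the circle with probability tending to one. ∎

### B.4 Local asymptotic mixed normality through absorption

**Theorem B.4 (Exact likelihood).** *Fact (F3) holds.*

*Proof.* Put $\delta:=h_2/r_n$, $\kappa':=\kappa-\delta$ and $e_n:=|\delta|+N^{-1/2}$. Then $|\delta|\le1$ and
$$e_n\bar c\le CN^{-1/2}.\tag{B.3}$$
Enlarging $\Theta$, we may assume that it contains $\vartheta_h$.

**Step 1 (Form of the likelihood ratio):** Let $s_i'$ be the value of $s_i$ computed from the same observation with the parameters of $\mathbb P_h$. By (2.1), $\log(s_i'/s_i)-d_i(h)$ is a constant, bounded in absolute value by $|m\delta|\le CN^{-3/2}$. Hence $s_i'=s_ie^{d_i}$, where $d_i:=d_i(h')$ and $h'=h+O(1/N)$.

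Since $\rho$ is unchanged, the likelihood ratio is a product over $i\le K$. The factor for $y_i>0$ is $q(y_i;s_i',\kappa')/q(y_i;s_i,\kappa)$. If $y_K=0$, the last factor is $q_0(s_K',\kappa')/q_0(s_K,\kappa)$. By (B.1), it suffices to show that the logarithm of this product is $\Lambda_n(h';\eta)+o_{\mathbb P}(1)$.

**Step 2 (Bessel factor):** Consider the indices with $y_i>0$. For them $s_iy_i^{-\kappa}=\rho^\kappa s_{i+1}$, so
$$y_i^{-\kappa}-1\le|1-y_i|\,y_i^{-\kappa}\le C|\eta_i|s_{i+1}.$$
Lemma A.3 then gives $y_i+1/y_i=\widetilde O(1)$. Consequently,
$$\log y_i=s_i\eta_i+s_i^2\widetilde O(1),\qquad\delta\log y_i=\widetilde O(N^{-1/2}).\tag{B.4}$$

The argument $z_i:=y_i^\kappa/(\kappa s_i)^2$ of $H_a$ satisfies
$$1/z_i=\kappa^2\rho^\kappa s_is_{i+1}=s_i^2\widetilde O(1),\qquad\max1/z_i=O_{\mathbb P}(1).$$
Move linearly, in unit time, from $(\log s_i,\kappa)$ to $(\log s_i',\kappa')$. The index $a$ and the logarithm of the argument then change at speed at most $C(|d_i|+|\delta|+|\delta\log y_i|)$. Uniformly in $i$, this speed is both $O_{\mathbb P}(1)$ and $\widetilde O(e_n)$. The argument thus stays within an $O_{\mathbb P}(1)$ factor of $z_i$. By Lemma A.1, the change in $\log H_a$ is $s_i^2\widetilde O(e_n)$.

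**Step 3 (Remaining factors):** Let $F(y,k):=((y^k-1)/k)^2$. By (A.2), the other factors contribute
$$-d_i-\frac{e^{-2d_i}F(y_i,\kappa')-F(y_i,\kappa)}{2s_i^2}-\frac{3\delta}2\log y_i.$$
Taylor's formula in $y$ gives
$$F(y,k)=(y-1)^2+(k-1)(y-1)^3+(y-1)^4F_1(y,k),$$
with $|F_1|+|\partial_kF_1|\le C(y+1/y)^5$ for $1-k\in\Theta$. Hence
$$\frac{F(y_i,\kappa')}{s_i^2}=\eta_i^2+(\kappa'-1)s_i\eta_i^3+s_i^2\widetilde O(1),\qquad\frac{F(y_i,\kappa')-F(y_i,\kappa)}{s_i^2}=-\delta s_i\eta_i^3+\delta s_i^2\widetilde O(1).$$
Together with (B.4) and Step 2, this yields
$$\log\frac{q(y_i;s_i',\kappa')}{q(y_i;s_i,\kappa)}=-d_i-\tfrac12\eta_i^2(e^{-2d_i}-1)+\xi_i+s_i^2\widetilde O(e_n),\tag{B.5}$$
where
$$\xi_i:=s_i\big(w_i\eta_i^3-\tfrac32\delta\eta_i\big),\qquad w_i:=\tfrac12\big[\delta+(1-\kappa')(e^{-2d_i}-1)\big]=\widetilde O(e_n).$$
By Lemma A.3(b) and (B.3), the remainders in (B.5) sum to $\widetilde O(N^{-1/2})$.

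Define $\xi_i$ by the same formula for all $i\le K$, including an absorbing step. The $w_i$ are predictable. By (A.3), $|\mathbb E_{i-1}\xi_i|=s_i^2\widetilde O(e_n)$ and $\mathbb E_{i-1}\xi_i^2=s_i^2\widetilde O(e_n^2)$. Thus (A.6) and (B.3) give
$$\sum\xi_i=\widetilde O(e_n\bar c)=\widetilde O(N^{-1/2}).$$

**Step 4 (Absorbing step):** On $\{y_K=0\}$, the index $K$ is absent from the sum of (B.5). The first three terms on the right of (B.5) are $\widetilde O(N^{-1/2})$ at that index, so adding them changes the sum by $o_{\mathbb P}(1)$.

It remains to treat the factor $q_0$. On this event $\log s_K=O_{\mathbb P}(1)$ by Lemma A.3(b). Also $\delta s_K=O_{\mathbb P}(N^{-1/2})$ by (B.3), so $\delta\mathbf 1\{y_K=0\}=o_{\mathbb P}(1)$. Finally, $d_K=o_{\mathbb P}(1)$. Since $\log q_0$ is uniformly continuous on compact sets,
$$\mathbf 1\{y_K=0\}\log\frac{q_0(s_K',\kappa')}{q_0(s_K,\kappa)}=o_{\mathbb P}(1).$$
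The log-likelihood ratio is therefore $\Lambda_n(h';\eta)+o_{\mathbb P}(1)$. ∎
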